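# Sharp Exponents for Learning Average-Reward Q-functions from a Single Trajectory without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how fast the optimal Q-function of a continuous-state average-reward Markov decision process can be learned from one trajectory of length $n$. The process has finitely many actions, bounded rewards and ergodicity coefficient $\beta<1$, and every action is tried with probability at least $\vartheta$. The optimal Q-function lies in a known class, which need not be preserved by the Bellman operator. For a convex, symmetric, uniformly Hölder class and a trajectory that covers a reference measure, we obtain the almost sure uniform rate $n^{-1/(2+D)+o(1)}$, modulo constants. The index $D$, assumed finite, depends only on the class and the measure, and no better exponent holds for all $\beta$. For sums of $\alpha$-smooth functions of $q$ of the $d$ state variables, this gives the regression exponent $\alpha/(2\alpha+q)$. Transitions sampled at locations fixed in advance cannot beat $\alpha/(2\alpha+d)$ once $\beta\ge1-1/d$. For finite classes and without any coverage assumption, we also determine the worst-case exponent of the policy loss under a prescribed learning policy. The results are statistical, and the estimator is not claimed to be computationally efficient.**

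***Index Terms*— Markov processes; Average reward; Function approximation; Minimax rates**

## I. Introduction

When a Markov decision process (MDP) has continuous states, an estimate of the optimal Q-function $Q^*$ must generalize from visited states to unvisited ones. Yang, Hu and Hu [1] extend relative value iteration Q-learning [2] to this setting. They average observations over shrinking balls along one trajectory, interpolate the averages, and prove almost sure uniform convergence up to a constant.

The attraction of a flexible approximator is that it might exploit structure in $Q^*$. In the four-machine example of [1], for instance, the optimal value function is a sum of four univariate functions. The theorem of [1] does not say whether such structure helps. It gives no rate, requires Lipschitz rewards and transition densities, and assumes that the random interpolants remain uniformly Lipschitz.

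Local averaging methods [3], [4], [5] are stable, but their rates deteriorate with the state dimension. Regression methods can exploit structure if the Bellman operator approximately preserves the function class [6]. This property, called Bellman completeness, is a strong restriction on the dynamics. Under *realizability*, which asks only that $Q^*$ belong to the class, there are well-known hardness results [7], [8], [9].

In this paper, we show that the sampling scheme of [1], a single exploring trajectory, is what allows such structure to be used. We keep the ergodicity coefficient $\beta<1$ and the exploration probability $\vartheta>0$ of [1]. Beyond realizability, rewards and transitions need only be measurable. There are two main results.

1. Let the class be convex, symmetric and uniformly Hölder, and let the trajectory cover a measure $\nu$. We define an index $D$ that measures how sharply members of the class can concentrate. If $D<\infty$, one estimator attains the uniform rate $n^{-1/(2+D)+o(1)}$ for every $\beta$ and $\vartheta$, and the minimax exponent tends to $1/(2+D)$ as $\beta\to1$.
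2. Let the class $\mathcal Q$ be any finite set, and assume no coverage. Up to logarithmic factors, the greedy policy loses at most $(\ln|\mathcal Q|/n)^{1/\max\{2,\chi\}}$, where
$$\chi:=1+\frac{\ln(1/\vartheta)}{\ln(1/\beta)}.$$
This is optimal in the worst case when the learning policy is prescribed.

For an additive Lipschitz $Q^*$ on $[0,1]^d$, the first result gives the exponent $1/3$ in every dimension. If $\beta\ge1-1/d$, no design of simulator calls fixed in advance does better than $1/(d+2)$ on the same family of MDPs. The dependence between successive samples, usually treated as a nuisance, here removes the dimension from the exponent. The constants depend on $d$ and are not uniform as $\beta\to1$.

The proofs rest on two ideas. First, next states along a trajectory are also current states, so an error cannot be passed to a set that is visited much more rarely than the set it came from. Lemma 1 expresses this as a contraction between *trimmed* span seminorms. Second, an error that is large only on a small set has a short description, and it can therefore be tested on a still smaller set. Repeating this step yields a uniform bound without paying for the entropy of the whole class at the smallest scale.

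The closest earlier estimator is that of Xie and Jiang [10], who test Bellman errors on partitions generated by pairs of candidates. They obtain the rate $n^{-1/4}$ for finite classes when every transition law has a bounded density relative to the data. We borrow this principle, and the use of test functions for Bellman residuals [11]. Jia et al. [9] relate such tests to an aggregated concentrability coefficient. They show that, in the worst case, trajectories are no better than independent draws from a policy's occupancy measure. This is consistent with our comparison, which concerns designs that do not depend on the MDP. Fixed-policy evaluation is treated in [12], [13], [14], and $Q^*$-realizability under partial coverage in [15]. To our knowledge, none of these works gives either exponent above.

The use of stationarity to obtain a contraction is classical in on-policy evaluation [16]. The trade-off between mixing and exploration appears in [17], [18]. In our notation, the importance weighting method of [17] evaluates a policy at rate $n^{-1/(1+\chi)}$. Our index is an $L^p$ analogue of the modulus of continuity in [19], and our lower bounds defer information to a small region, as in [7].

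Section II describes the model and the algorithm. Section III states and proves the main results. Section IV treats additive and low-order interaction models, and Section V concludes.

## II. Fitting the Optimality Equation on Level Sets

### A. Preliminaries

The state space $S\subset\mathbb R^d$ is compact, connected and not a single point. The action set $A$ is finite with $|A|\ge2$, and $Z:=S\times A$. At time $t\ge1$ the learner is at $z_t=(s_t,a_t)$, and $\mathscr F_t$ denotes the history up to and including $z_t$. Given $\mathscr F_t$, the reward $r_t$ has mean $R(z_t)$ and $s_{t+1}$ has law $P(\cdot|z_t)$. Both $R$ and $P$ are Borel and unknown. Write
$$MQ(s)=\max_aQ(s,a),\qquad Pv(z)=\int v\,dP(\cdot|z),\qquad \operatorname{sp}(g)=\sup g-\inf g .$$

The average-reward optimality equation is
$$J^*+Q^*=R+PMQ^*. \tag{1}$$
Under A1 and A2 below, its right side is a $\beta$-contraction in span. Hence (1) has a bounded solution, $Q^*$ is unique up to a constant, and $J^*$ is the optimal average reward. Each stationary policy $\pi$ has a unique invariant state law $\mu_\pi$ and a constant average reward $J^\pi$; see [22, Ch. 3].

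Let $\pi$ be greedy for $Q$, let $\pi^*$ be greedy for $Q^*$, and put $e=Q-Q^*$. Integrating (1) gives
$$J^*-J^\pi=\int[MQ^*(s)-Q^*(s,\pi(s))]\,\mu_\pi(ds)\le\int[e(s,\pi(s))-e(s,\pi^*(s))]\,\mu_\pi(ds). \tag{2}$$
In particular, the greedy policy loses at most $\operatorname{sp}(e)$.

### B. Algorithm Description

For a candidate pair $(Q,J)$, the relative temporal difference is
$$\Delta_t(Q,J):=r_t-J+MQ(s_{t+1})-Q(z_t).$$
By (1), $\Delta_t(Q^*,J^*)$ has conditional mean zero. Its average over the visits to any fixed set should therefore be small. Where [1] averages over balls, we average over level sets of test functions.

A *dictionary* for sample size $n\ge2$ is a finite set $\mathcal G_n$ of Borel functions $g:Z\to n^{-1}\mathbb Z$ with $\operatorname{sp}(g)\le8$, together with numbers $c(g)$ such that
$$\sum_{g\in\mathcal G_n}e^{-c(g)}\le n^{-13}.$$
The *level sets* of $g$ are the sets $\{g>y\}$ and $\{g\le y\}$ for $y\in\mathbb R$. There are at most $20n$ of them. Let $\mu_n$ be the empirical law of $z_1,\dots,z_n$.

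---

**Algorithm 1: Level-Set Fitting of the Relative Q-function**

**Input:** a class $\mathcal Q$, dictionaries $\{\mathcal G_n\}$, and a sequence of update times.

1. Follow the learning policy and record the transitions. The policy may depend on earlier estimates.
2. At each update time $n$, choose $(Q_n,J_n)\in\mathcal Q\times[-1,1]$ such that
$$\Big|\frac1n\sum_{t=1}^n\mathbb 1_B(z_t)\,\Delta_t(Q_n,J_n)\Big|\le3\sqrt{\frac{c(g)\,\mu_n(B)}{n}} \tag{3}$$
for every $g\in\mathcal G_n$ and every level set $B$ of $g$.

**Output:** $Q_n$, $J_n$, and a policy $\hat\pi_n$ greedy for $Q_n$.

---

For definiteness, we take the first solution of (3) in a fixed countable dense subset of $\mathcal Q\times[-1,1]$, and a fixed element if there is none. The dictionaries are specified in Section III. The algorithm does not use $\beta$ or $\vartheta$.

## III. Convergence Analysis

We write $\mu(g)=\int g\,d\mu$. For a probability measure $\mu$ on $Z$ and $0<u\le1/2$, define the *trimmed span*
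$$\operatorname{sp}_{\mu,u}(g):=\sup\big\{\mu(wg)-\mu(w'g):\ 0\le w,w'\le1/u,\ \mu(w)=\mu(w')=1\big\}.$$
This is the mean of the top $u$-fraction of the values of $g$ minus the mean of the bottom $u$-fraction. Integrating tail probabilities gives
$$\operatorname{sp}_{\mu,u}(g)=\int_{\mathbb R}\min\Big\{1,\frac{\mu(g>y)}u,\frac{\mu(g\le y)}u\Big\}\,dy\le\operatorname{sp}(g). \tag{4}$$

**Assumptions:**

**A1.** $|r_t|\le1$.

**A2.** There is $\beta\in(0,1)$ with $|P(E|z)-P(E|z')|\le\beta$ for all $z,z'$ and all Borel $E\subset S$.

**A3.** Given the past and the current state, every action has probability at least $\vartheta>0$.

**A4.** $\mathcal Q$ is a set of Borel functions $Z\to[-1,1]$ that is totally bounded in the supremum norm and contains a solution $Q^*$ of (1).

**A5.** There are a probability measure $\nu$ on $S$, $\kappa>0$ and $j_0$ such that $\mathsf P(s_{t+j}\in E\mid\mathscr F_t)\ge\kappa\nu(E)-\beta^j$ for all $E$, $t$ and $j\ge j_0$.

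**A6.** $F\ne\{0\}$ is a convex, symmetric set of functions on $S$ with $\nu$-mean zero. For some $L$ and $\theta\in(0,1]$, every $f\in F$ satisfies $|f(s)-f(s')|\le L|s-s'|^\theta$. The class is
$$\mathcal Q=\{Q:\ \|Q\|_\infty\le1,\ Q(\cdot,a)-\nu(Q(\cdot,a))\in F\text{ for all }a\}.$$

A2 and A3 are conditions A2(i) and A5(iii) of [1]. A3 allows history-dependent policies, including $\epsilon$-greedy ones. A5 holds if the learning policy is stationary and its invariant law dominates $\kappa\nu$. It also holds for any learning policy if $P(\cdot|z)\ge\kappa\nu$ for all $z$. It concerns the learning policy itself, so it is more demanding than the coverage condition of [1]. Theorem 2 uses neither A5 nor A6.

For $p\ge2$, define
$$h_p(\varepsilon):=\inf\Big\{\frac{\nu(|f|^p)}{\varepsilon^p}:\ f\in F,\ \|f\|_\infty=\varepsilon\Big\},\qquad D_p:=\limsup_{\varepsilon\downarrow0}\frac{\ln h_p(\varepsilon)}{\ln\varepsilon}.$$
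The numbers $D_p$ are nonnegative and nondecreasing in $p$. Put $D:=\lim_{p\to\infty}D_p$. Informally, a member of $F$ of height $\varepsilon$ must be appreciable on a set of measure about $\varepsilon^D$.

To express optimality, let $\mathcal M(\beta)$ be the family of MDPs that satisfy A1, A4 and $P(\cdot|z)\ge(1-\beta)\nu$ for all $z$. These MDPs satisfy A2 and A5. Let $\mathcal R_n(\beta)$ be the minimax value of $\mathsf E\operatorname{sp}(\hat Q-Q^*)$ over $\mathcal M(\beta)$, based on $n$ transitions with $s_1\sim\nu$ and uniformly random actions. Set
$$\gamma(\beta):=\liminf_{n\to\infty}\frac{\ln(1/\mathcal R_n(\beta))}{\ln n}.$$

**Theorem 1** *Suppose A6 holds and $D<\infty$.*

*(i) There are dictionaries, depending only on $F$, $\nu$ and $A$, with the following property. Under A1–A5, for every $b>D$ and all $n\ge n_0$,*
$$\mathsf P\big(\operatorname{sp}(Q_n-Q^*)\le n^{-1/(2+b)}\big)\ge1-n^{-2},$$
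*where $n_0$ depends only on $b,F,\nu,A,\beta,\vartheta,\kappa,j_0$. Hence $\operatorname{sp}(Q_n-Q^*)\le n^{-1/(2+D)+o(1)}$ with probability one (w.p.1).*

*(ii) For every $\beta\in(0,1)$,*
$$\frac1{2+D}\le\gamma(\beta)\le\frac1{2+D_2},\qquad\text{and}\qquad\lim_{\beta\uparrow1}\gamma(\beta)=\frac1{2+D}.$$

For the second result, put $\zeta:=1/\max\{2,\chi\}$. Note that $\beta^\chi=\beta\vartheta$, and that $\zeta=1/2$ exactly when $\vartheta\ge\beta$.

**Theorem 2** *(i) Suppose A1–A4 hold and $\mathcal Q$ has an $\varepsilon_0$-net of $N$ of its elements in the supremum norm. Let $\mathcal G_n$ consist of their pairwise differences, rounded down to multiples of $1/n$, with $c(g)=2\ln N+13\ln n$. With probability at least $1-n^{-2}$, each of*
$$J^*-J^{\hat\pi_n},\qquad|J_n-J^*|,\qquad\inf_{y\in\mathbb R}\sup_\pi\int\max_a|Q_n(s,a)-Q^*(s,a)-y|\,\mu_\pi(ds)$$
*is at most $C[\varepsilon_0+(\ln(Nn)/n)^\zeta\ln^2n]$, where $C$ depends only on $\beta$ and $\vartheta$.*

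*(ii) Let $\beta\in(0,1)$, $\vartheta\le1/2$ and $1\le K\le n$. There are $2^K$ two-action MDPs, a class with $|\mathcal Q|\le2^K$ and a stationary learning policy, all satisfying A1–A4, with the following property. Any stationary policy computed from $n$ transitions has expected loss at least $c(K/n)^\zeta$ in one of these MDPs, where $c>0$ depends only on $\beta$.*

Suppose $\mathcal Q$ is equicontinuous and some $\mu_\pi$ has full support, as in [1]. Letting $\varepsilon_0\to0$ slowly in Theorem 2(i) and applying the Arzelà–Ascoli theorem then gives $\operatorname{sp}(Q_n-Q^*)\to0$ w.p.1. Thus Algorithm 1 has the convergence property studied in [1] with no assumption on its iterates.

The proofs use Lemmas 1–6. The first lemma shows that a Bellman step contracts the trimmed span if the trimming level is lowered by the factor $\beta\vartheta$.

**Lemma 1** *Let A2 hold. Let $\mu,\mu'$ be probability measures on $Z$ with $\mu'(E\times\{a\})\ge\vartheta\int P(E|z)\,\mu(dz)$ for all $E$ and $a$. For bounded $Q,Q'$ and $0<u\le1/2$,*
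$$\operatorname{sp}_{\mu,u}\big(P(MQ-MQ')\big)\le\beta\operatorname{sp}_{\mu',\beta\vartheta u}(Q-Q').$$

*Proof:* Put $g=Q-Q'$ and $v=MQ-MQ'$, so that $\min_ag(s,a)\le v(s)\le\max_ag(s,a)$. Let $\bar\mu=\int P(\cdot|z)\,\mu(dz)$. Wherever $v(s)>y$, some action has $g(s,a)>y$. Wherever $v(s)\le y$, some action has $g(s,a)\le y$. Therefore
$$\vartheta\bar\mu(v>y)\le\mu'(g>y),\qquad\vartheta\bar\mu(v\le y)\le\mu'(g\le y).$$

Take admissible weights $w,w'$. Let $\lambda=\int P(\cdot|z)w(z)\,\mu(dz)$, and define $\lambda'$ likewise. Both measures are at most $\bar\mu/u$, and by A2 they differ by at most $\beta$ on every set. Since $\lambda(v>y)-\lambda'(v>y)=\lambda'(v\le y)-\lambda(v\le y)$,
$$\lambda(v)-\lambda'(v)=\int[\lambda(v>y)-\lambda'(v>y)]\,dy\le\int\min\Big\{\beta,\frac{\mu'(g>y)}{\vartheta u},\frac{\mu'(g\le y)}{\vartheta u}\Big\}dy.$$
By (4), the right side equals $\beta\operatorname{sp}_{\mu',\beta\vartheta u}(g)$. ∎

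Define
$$\mu_n':=\frac1n\sum_{t=1}^n\mathsf P(z_{t+1}\in\cdot\mid\mathscr F_t),\qquad v_g:=M(Q^*+g)-MQ^*.$$
By A3, the pair $(\mu_n,\mu'_n)$ satisfies the hypothesis of Lemma 1. Part (c) below compares these two measures. It holds because the data form a trajectory.

**Lemma 2** *Let A1–A4 hold. There is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which the following hold for every $g\in\mathcal G_n$ and every level set $B$ of $g$, with $\delta=c(g)/n$:*

*(a) $\big|\frac1n\sum_{t\le n}\mathbb 1_B(z_t)\Delta_t(Q^*,J^*)\big|\le\sqrt{8\delta\mu_n(B)}$;*

*(b) $\big|\frac1n\sum_{t\le n}\mathbb 1_B(z_t)[v_g(s_{t+1})-Pv_g(z_t)]\big|\le6\sqrt{\delta\mu_n(B)}$;*

*(c) $\sqrt{\mu'_n(B)}\le\sqrt{\mu_n(B)}+2\sqrt\delta$;*

*(d) $\frac1{n-j}\sum_{t\le n-j}\mathsf P(z_{t+j}\in B\mid\mathscr F_t)\le4(\mu_n(B)+j\delta)$ for $1\le j\le n/2$.*

*Proof:* Fix $g$ and $B$, and write $c=c(g)\ge1$. Suppose $\xi_t$ is $\mathscr F_{t+1}$-measurable and, given $\mathscr F_t$, has mean zero and range of length at most $\ell$. By Hoeffding's lemma, $\exp\sum_t\mathbb 1_B(z_t)(x\xi_t-x^2\ell^2/8)$ is a supermartingale for each real $x$. Optimizing $x$ separately for each $k\in\{1,\dots,n\}$ gives
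$$\mathsf P\Big(n\mu_n(B)=k,\ \Big|\sum_{t\le n}\mathbb 1_B(z_t)\xi_t\Big|>\ell\sqrt{kc/2}\Big)\le2e^{-c}.$$
Taking $\ell=4$ and $\ell=8$ shows that (a) and (b) each fail with probability at most $2ne^{-c}$.

Next, let $X_i$ be adapted indicators with predictable means $\bar X_i$. For $x>0$, the process $\exp\sum_i[(1-e^{-x})\bar X_i-xX_i]$ is a supermartingale, and $1-e^{-x}\ge x/(1+x)$. So, except with probability $e^{-c}$,
$$\sum_i\bar X_i\le(1+x)\Big(\sum_iX_i+\frac cx\Big). \tag{5}$$
For (c), take $X_t=\mathbb 1_B(z_{t+1})$. If $n\mu_n(B)=k$, then $\sum_{t\le n}X_t\le k+1$, and $x=\sqrt{c/(k+1)}$ gives $n\mu_n'(B)\le(\sqrt{k+1}+\sqrt c)^2$. There are $n+1$ values of $k$. For (d), apply (5) with $x=1$ to $X_t=\mathbb 1_B(z_{t+j})$ along each residue class of $t$ modulo $j$, and add. There are at most $n^2$ choices of $j$ and a residue.

The total failure probability is at most $20n\cdot7n^2\cdot n^{-13}\le n^{-2}$. ∎

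On $\Omega_n$, the pair $(Q^*,J^*)$ satisfies every nonvoid constraint in (3) strictly, so the algorithm finds a solution. From now on, $e:=Q_n-Q^*$ and $\operatorname{sp}_u:=\operatorname{sp}_{\mu_n,u}$. The next lemma applies to any test function close to the error.

**Lemma 3** *Let A1–A4 hold. On $\Omega_n$, take any $g\in\mathcal G_n$, and put $\rho=\operatorname{sp}(e-g)$ and $\delta=c(g)/n$. For all $0<u\le1/2$ and all integers $j\ge0$,*
$$\operatorname{sp}_u(g)\le\beta^j\operatorname{sp}(g)+\frac{2\rho}{1-\beta}+\frac{56}{\sqrt\vartheta}\sqrt{\frac\delta u}\,\sum_{i=0}^{j-1}\Big(\frac\beta\vartheta\Big)^{i/2}. \tag{6}$$

*Proof:* Let $v=MQ_n-MQ^*$. Then
$$\Delta_t(Q_n,J_n)-\Delta_t(Q^*,J^*)=v(s_{t+1})-e(z_t)-(J_n-J^*).$$
Both $v-v_g$ and $e-g$ take values in $[\inf(e-g),\sup(e-g)]$. Replacing $(v,e)$ by $(v_g,g)$ therefore changes the right side by at most $\rho$. By (3) and Lemma 2(a),(b), every level set $B$ of $g$ satisfies
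$$\big|\mu_n\big(\mathbb 1_B[Pv_g-g-(J_n-J^*)]\big)\big|\le\rho\mu_n(B)+12\sqrt{\delta\mu_n(B)}. \tag{7}$$

The two weights that attain $\operatorname{sp}_u(g)$ can each be taken to be $1/u$ times a convex combination of indicators of two level sets. By concavity of the square root, either weight $w$ satisfies
$$\big|\mu_n\big(w[Pv_g-g]\big)-(J_n-J^*)\big|\le\rho+12\sqrt{\delta/u}.$$
Subtracting the two relations eliminates $J_n-J^*$. With $u'=\beta\vartheta u$, Lemma 1 then gives
$$\operatorname{sp}_u(g)\le\operatorname{sp}_u(Pv_g)+2\rho+24\sqrt{\delta/u}\le\beta\operatorname{sp}_{\mu'_n,u'}(g)+2\rho+24\sqrt{\delta/u}.$$

Lemma 2(c) implies $\min\{1,\mu_n'(B)/u'\}\le\min\{1,\mu_n(B)/u'\}+4\sqrt{\delta/u'}$. The integrand in (4) vanishes outside an interval of length $8$, so $\operatorname{sp}_{\mu_n',u'}(g)\le\operatorname{sp}_{u'}(g)+32\sqrt{\delta/u'}$. Consequently,
$$\operatorname{sp}_u(g)\le\beta\operatorname{sp}_{\beta\vartheta u}(g)+2\rho+56\sqrt{\delta/(\vartheta u)}.$$
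Iterating $j$ times proves (6). ∎

We now build the dictionaries for Theorem 1. Let $\bar\nu$ be the product of $\nu$ and the uniform law on $A$. Inner products and $L^p$ norms of functions on $Z$ refer to $\bar\nu$. Let $\mathcal C$ be the set of functions $g$ on $Z$ with $g(\cdot,a)-\nu(g(\cdot,a))\in2F$ for all $a$. This set is convex, symmetric and closed under adding constants, and it contains $e$.

Call a pair $(b,p)$, with $b>0$ rational and $p\ge2$ an integer, *usable at $n$* if $h_p(\varepsilon)\ge\varepsilon^b$. Here and below,
$$\varepsilon:=n^{-1/(2+b)},\qquad\Lambda:=6|A|\varepsilon^{-b/p},\qquad m:=\Lambda^p. \tag{8}$$
Every pair with $b>D$ is usable for all large $n$.

**Lemma 4** *Let A6 hold and let $(b,p)$ be usable at $n$.*

*(a) If $g\in\mathcal C$, $y\ge0$ and $\bar\nu(|g|>y)\le1/m$, then $\|g\|_\infty\le4\varepsilon+\Lambda y$.*

*(b) There are functions $w_z$, $z\in Z$, with $\|w_z\|_1\le\Lambda$ and $\|w_z\|_2^2\le\Lambda^2m$, such that $|g(z)-\langle w_z,g\rangle|\le5\varepsilon$ for all $g\in\mathcal C$. The map $z\mapsto w_z$ is constant on each cell of a Borel partition with at most $Cn^{d/\theta}$ cells, where $C$ depends only on $F$ and $A$.*

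*Proof:* If $f\in F$ and $\|f\|_\infty\ge\varepsilon$, then $\varepsilon f/\|f\|_\infty\in F$. Usability therefore gives
$$\|f\|_\infty\le\varepsilon+\varepsilon^{-b/p}\|f\|_{L^p(\nu)}\qquad\text{for all }f\in F.$$
Apply this to half the centered part of $g(\cdot,a)$, and use $|\nu(g(\cdot,a))|\le\|g(\cdot,a)\|_{L^p(\nu)}\le|A|\,\|g\|_p$. The result is $\|g\|_\infty\le2\varepsilon+\frac\Lambda2\|g\|_p$. Under the hypothesis of (a), $\|g\|_p\le y+\|g\|_\infty/\Lambda$, and (a) follows.

Let $\mathcal W=\{w:\|w\|_1\le\Lambda,\ \|w\|_2^2\le\Lambda^2m\}$. Given $g\in\mathcal C$, let $y$ be the smallest number allowed in (a). Then $\bar\nu(|g|\ge y)\ge1/m$. Hence
$$w=\Lambda\operatorname{sign}(g)\,\mathbb 1\{|g|\ge y\}/\bar\nu(|g|\ge y)$$
lies in $\mathcal W$ and satisfies $\langle w,g\rangle\ge\Lambda y$. For each $z$, it follows that
$$\sup_{g\in\mathcal C}\ \min_{w\in\mathcal W}\,[g(z)-\langle w,g\rangle]\le4\varepsilon.$$

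Fan's minimax theorem [23] permits exchanging the supremum and the minimum for a function that is affine in each argument on a product of convex sets, provided the minimizing set is compact and the function is continuous on it. This applies with the weak topology of $L^2(\bar\nu)$. We obtain a single $w_z$ with $g(z)-\langle w_z,g\rangle\le4\varepsilon$ on $\mathcal C$, and symmetry gives the two-sided bound.

Finally, partition $Z$ into at most $C\varepsilon^{-d/\theta}$ cells on which every $g\in\mathcal C$ varies by at most $\varepsilon$. Use the weight of one representative throughout each cell. ∎

Enumerate the pairs $(b,p)$. For each usable pair among the first $n$, let $\mathcal K(z,z')=\langle w_z,w_{z'}\rangle$ and form the functions
$$\tau\sum_{i=1}^k\pm\,\mathcal K(\cdot,z^i),\qquad0\le k\le n,\quad z^i\in Z,\quad\tau\in\{2^{-1},\dots,2^{-n}\}. \tag{9}$$
Round them down to multiples of $1/n$. Let $\mathcal G_n$ consist of those with span at most $8$, together with the zero function.

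There are at most $n^2(2Cn^{d/\theta})^k$ functions with $k$ terms. We may thus take $c(g)=C_0(k+1)\ln n$, where $k$ is the smallest number of terms representing $g$ and $C_0$ depends only on $F$ and $A$.

The next lemma shows that an error which is nearly constant outside a small set needs few terms. Its proof is the perceptron argument, used for covering numbers in [21].

**Lemma 5** *In the setting of Lemma 4, let $f\in\mathcal C$. Let $I$ be a closed interval that meets the range of $f$, with $\bar\nu(f\notin I)\le U$. For any $\tau>0$, put $\rho_0=\tau\Lambda^2m$. Some rounded sum $g$ of the form (9), with $k$ terms, satisfies*
$$k\le\frac{U\operatorname{sp}(f)^2\Lambda^2m}{\rho_0^2},\qquad\operatorname{sp}(f-g)\le10\varepsilon+\Lambda|I|+2\rho_0+\frac1n .$$

*Proof:* Let $f_I$ be the pointwise projection of $f$ onto $I$, and put $\phi=f-f_I$. Then $\|\phi\|_2^2\le U\operatorname{sp}(f)^2$.

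Start from $\psi=0$. While some $z$ has $|\langle w_z,\phi-\psi\rangle|>\rho_0$, add $\pm\tau w_z$ to $\psi$, with the sign of that inner product. Each step lowers $\|\phi-\psi\|_2^2$ by at least $2\tau\rho_0-\tau^2\Lambda^2m=\rho_0^2/(\Lambda^2m)$. This bounds the number of steps $k$.

Let $x$ be the midpoint of $I$. At termination, Lemma 4(b) applied to $f-x$ gives
$$|f(z)-x-\langle w_z,\psi\rangle|\le5\varepsilon+|\langle w_z,f_I-x\rangle|+|\langle w_z,\phi-\psi\rangle|\le5\varepsilon+\tfrac12\Lambda|I|+\rho_0 .$$
Take $g$ to be the rounding of $z\mapsto\langle w_z,\psi\rangle$. ∎

The last lemma provides hard instances. We use it with the two-point bound [24, Ch. 2]: if two MDPs have optimal Q-functions at span distance at least $\varepsilon$, and their data laws have Kullback–Leibler divergence at most $1/2$, then every estimator has expected error at least $\varepsilon/8$ in one of them. We also use that the divergence between $\pm1$ variables with means $x$ and $x'$ is at most $(x-x')^2/(1-x'^2)$.

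**Lemma 6** *Let A6 hold. Let $f\in F$ satisfy $0<\|f\|_\infty=\max f=\varepsilon\le1/8$, and let $x_0\in\{0,\min f\}$. Define $Y:S\to[0,1]$ by*
$$Y=\frac{f-x_0}{\max f-x_0}\ \text{ where }f\ge x_0,\qquad Y=\frac{x_0-f}{x_0-\min f}\ \text{ where }f<x_0.$$
*There are two MDPs in $\mathcal M(\beta)$ with the same transitions such that:*

*(a) their optimal Q-functions are at span distance at least $\varepsilon$;*

*(b) their reward laws at $(s,a)$ have divergence at most $4\varepsilon^2\,\mathbb 1\{Y(s)>\beta\}$;*

*(c) if $s_1\sim\nu$, actions are uniform and $\beta^p\ge3/4$, then $\mathsf P(Y(s_t)>\beta)\le4\nu(Y^p)$ for all $t$.*

*Proof:* Since $S$ is compact and connected, $f$ maps it onto $[\min f,\max f]$ and has a Borel right inverse. So there is a Borel map $T:S\to S$ for which $f(Ts)$ is the projection of $x_0+(f(s)-x_0)/\beta$ onto $[\min f,\max f]$. Then $Y(Ts)=\min\{1,Y(s)/\beta\}$.

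Set $P(\cdot|s,1)=\beta\delta_{Ts}+(1-\beta)\nu$, and $P(\cdot|s,a)=\nu$ for $a\ne1$. Rewards are $\pm1$ and are drawn independently of the next state. In both models, actions $a\ne1$ have mean reward $-1/2$. Action $1$ has mean reward $0$ in the first model, and in the second it has mean
$$R_1(s,1)=f(s)-x_0-\beta\,(f(Ts)-x_0).$$
This vanishes where $Y(s)\le\beta$ and is at most $2\varepsilon$ in absolute value, which proves (b).

In the first model, (1) is solved by $J_0=0$, $Q_0(\cdot,1)=0$ and $Q_0(\cdot,a)=-1/2$ for $a\neq1$. In the second, it is solved by $J_1=-(1-\beta)x_0$, $Q_1(\cdot,1)=f$ and $Q_1(\cdot,a)=-1/2-J_1$. To check this, use $MQ_1=f$ and $\nu(f)=0$. Both functions belong to $\mathcal Q$, and (a) follows.

For (c), the state $s_t$ is obtained from the most recent draw from $\nu$ by some number $j$ of applications of $T$. That number is independent of the draw and equals $j$ with probability at most $2^{-j}$. By Markov's inequality,
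$$\mathsf P(Y(s_t)>\beta)\le\sum_{j\ge0}2^{-j}\nu(Y>\beta^{j+1})\le\sum_{j\ge0}2^{-j}(4/3)^{j+1}\nu(Y^p)=4\nu(Y^p).\qquad∎$$

**Proof of Theorem 1(i).** Fix a rational $b>D$ and $\eta\in(0,1)$, and use the notation (8). We show that $\operatorname{sp}(e)\le\varepsilon^{1-\eta}$ on $\Omega_n$ for all large $n$. Since $b$ and $\eta$ are arbitrary, this suffices. Constants $C$ may depend on all fixed parameters, but not on $n$ or otherwise on the MDP.

*Step 1: parameters.* For an integer $l\ge1$, put $\sigma=\Lambda^{-(2l+2)}$. Since $m=C\varepsilon^{-b}$ and $\Lambda=C\varepsilon^{-b/p}$, we can choose first $l$ and then $p$ so large that, for all large $n$,
$$m^{1/(2l)}\,\Lambda\,\sigma^{-2-\chi}\ln n\le\varepsilon^{-\eta/2}. \tag{10}$$
For large $n$, the pair $(b,p)$ is usable and contributes to $\mathcal G_n$. Note that $\Lambda\to\infty$ and $m/n=C\varepsilon^2$.

Apply A3, A5 and Lemma 2(d) with $j=\lceil\ln n/\ln(1/\beta)\rceil$. They give a constant $C_1\ge1$ such that every level set $B$ of every $g\in\mathcal G_n$ satisfies
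$$\bar\nu(B)\le C_1\Big(\mu_n(B)+\frac{c(g)\ln n}{n}\Big). \tag{11}$$

Suppose that $H:=\operatorname{sp}(e)>\varepsilon^{1-\eta}$. Then $H\le4$, and $\varepsilon\le\sigma H$ by (10). Put $U_i=m^{-i/l}$. We claim that for $i=0,\dots,l$ there is a closed interval $I_i$, meeting the range of $e$, with
$$|I_i|\le\Lambda^{2i}\sigma H,\qquad\bar\nu(e\notin I_i)\le U_i. \tag{12}$$
For $i=0$, take a single value of $e$. Assume (12) for some $i<l$.

*Step 2: a short description of the error.* Choose a dyadic $\tau$ with $\sigma H/2<\tau\Lambda^2m\le\sigma H$. For large $n$, it lies in the range allowed in (9). Lemma 5 yields a function $g$ with
$$k\le4U_im\Lambda^2\sigma^{-2},\qquad\rho:=\operatorname{sp}(e-g)\le C\Lambda^{2i+1}\sigma H.$$
For large $n$, we have $k\le n$ by (10), and $\operatorname{sp}(g)\le H+\rho\le2H\le8$. Thus $g\in\mathcal G_n$.

Put $\delta=c(g)/n$ and $u=U_{i+1}/(4C_1)$. Since $U_im\ge1$ and $U_i/U_{i+1}=m^{1/l}$,
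$$\frac\delta u\le C\varepsilon^2\,m^{1/l}\Lambda^2\sigma^{-2}\ln n .$$
By (10), it follows for large $n$ that
$$\delta\ln n\le u,\qquad\sigma^{-\chi}\sqrt{\delta/u}\le\sigma H. \tag{13}$$

*Step 3: testing on a smaller set.* Apply Lemma 3 with the least $j$ such that $\beta^j\le\sigma$. The sum in (6) is at most $C\vartheta^{-j/2}\le C\sigma^{-\chi}$. By (13),
$$\operatorname{sp}_u(g)\le2\sigma H+C\rho+C\sigma H\le C\Lambda^{2i+1}\sigma H.$$

Let $y^+$ be the smallest $y$ with $\mu_n(g>y)\le u$, and let $y^-$ be the largest $y$ with $\mu_n(g<y)\le u$. Since $u<1/2$, we have $y^-\le y^+$. The integrand in (4) equals $1$ between these points, so $y^+-y^-\le\operatorname{sp}_u(g)$. By (11) and (13),
$$\bar\nu(g\notin[y^-,y^+])\le4C_1u=U_{i+1}.$$

Now take
$$I_{i+1}=[\,y^-+\inf(e-g),\ y^++\sup(e-g)\,].$$
Its length is at most $C\Lambda^{2i+1}\sigma H\le\Lambda^{2i+2}\sigma H$ for large $n$. Also $\bar\nu(e\notin I_{i+1})\le U_{i+1}<1$, so it meets the range of $e$. This proves (12).

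*Step 4: conclusion.* We have $U_l=1/m$. Apply Lemma 4(a) to $e$ minus the midpoint of $I_l$. This gives
$$H\le8\varepsilon+\Lambda|I_l|\le8\varepsilon+H/\Lambda,$$
which contradicts $H>\varepsilon^{1-\eta}$ for large $n$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

**Proof of Theorem 1(ii).** Part (i) and $\operatorname{sp}(e)\le4$ give $\gamma(\beta)\ge1/(2+D)$.

Let $-2<b<D_2$. For arbitrarily small $\varepsilon$, there is $f\in F$ with $\|f\|_\infty=\varepsilon$ and $\nu(f^2)\le\varepsilon^{2+b}$. Take $P(\cdot|z)=\nu$ for all $z$ and $\pm1$ rewards. Give action $1$ mean reward either $0$ or $f$, and give the other actions mean reward $-1/2$. Both MDPs lie in $\mathcal M(\beta)$ and have $Q^*=R$. The divergence is at most $n\varepsilon^{2+b}$, so $\mathcal R_n(\beta)\ge\varepsilon/8$ for $n=\lfloor\varepsilon^{-2-b}/2\rfloor$. Hence $\gamma(\beta)\le1/(2+D_2)$. This also proves the limit when $D=0$.

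Now let $0<b<D$. Choose $p'$ and $b'$ with $b<b'<D_{p'}$, and then $p\ge p'$ with $b'p/(p+p')\ge b$. For arbitrarily small $\varepsilon$, there is $f\in F$ with $\|f\|_\infty=\varepsilon$ and $\nu(|f/\varepsilon|^{p'})\le\varepsilon^{b'}$. By symmetry, we may assume $\max f=\varepsilon$. Write $\min f=-x\varepsilon$, where $0\le x\le1$, and apply Lemma 6 as follows.

- If $x\ge\varepsilon^{b'/(p+p')}$, take $x_0=0$. Then $Y\le|f|/(x\varepsilon)$, so $\nu(Y^p)\le\nu(Y^{p'})\le x^{-p'}\varepsilon^{b'}\le\varepsilon^b$.
- Otherwise take $x_0=\min f$. Then $Y\le|f|/\varepsilon+x$, so $\nu(Y^p)\le2^p(\varepsilon^{b'}+x^p)\le2^{p+1}\varepsilon^b$.

Whenever $\beta^p\ge3/4$, Lemma 6 and the chain rule bound the divergence between the two trajectory laws by $2^{p+5}n\varepsilon^{2+b}$. Thus $\mathcal R_n(\beta)\ge\varepsilon/8$ for $n=\lfloor2^{-p-6}\varepsilon^{-2-b}\rfloor$, and $\gamma(\beta)\le1/(2+b)$ for all $\beta$ close enough to $1$. Letting $b\uparrow D$ completes the proof. ∎

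**Proof of Theorem 2(i).** Constants depend only on $\beta$ and $\vartheta$. The three quantities are bounded, so we may assume that $n$ is large. Work on $\Omega_n$. Choose $g\in\mathcal G_n$ with $\rho=\operatorname{sp}(e-g)\le4\varepsilon_0+1/n$, and put $\delta=c(g)/n$.

*Tails under the empirical law.* For $\delta<u\le1/2$, use (6) with the least $j$ such that $(\beta\vartheta)^j\le\delta/u$. Then $j\le C\ln n$ and $\beta^j\le(\delta/u)^\zeta$. For $i<j$, the inequalities $\zeta\le1/2$ and $\zeta\chi\le1$ give
$$\sqrt{\frac\delta u}\Big(\frac\beta\vartheta\Big)^{i/2}=\beta^i\Big(\frac{\delta}{u(\beta\vartheta)^i}\Big)^{1/2}\le\beta^i\Big(\frac\delta{u(\beta\vartheta)^i}\Big)^\zeta\le\Big(\frac\delta u\Big)^\zeta .$$
Therefore
$$\operatorname{sp}_u(g)\le C_2\rho+C_2(\delta/u)^\zeta\ln n. \tag{14}$$
This also holds for $u\le\delta$, since $\operatorname{sp}(g)\le8$.

Let $y_0$ be a median of $g$ under $\mu_n$. Let $B$ be either $\{g>y_0+y\}$ or $\{g<y_0-y\}$. If $u=\mu_n(B)>0$, then (4) gives $\operatorname{sp}_u(g)\ge y$. By (14),
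$$\mu_n(B)^\zeta\le2C_2\,\delta^\zeta\ln n\,/\,y\qquad\text{for }y>2C_2\rho. \tag{15}$$

*Transfer to other policies.* Let $\lambda$ be the law of $(s,\pi'(s))$, where $s\sim\mu_\pi$, $\pi$ is any stationary policy and $\pi'$ is any deterministic one. Starting from $z_t$, follow $\pi$ up to time $t+j-1$ and use $\pi'$ at time $t+j$. By A2, the resulting law of $z_{t+j}$ differs from $\lambda$ by at most $\beta^j$ on every set. By A3, the actual conditional law dominates $\vartheta^j$ times this law. Lemma 2(d) thus yields
$$\lambda(B)\le\beta^j+4\vartheta^{-j}(\mu_n(B)+j\delta).$$

Put $x=\mu_n(B)+\delta\ln n$. If $x<1$, take the least $j$ with $(\beta\vartheta)^j\le x$. This gives $\lambda(B)\le Cx^{1/\chi}\le Cx^\zeta$. The bound $\lambda(B)\le Cx^\zeta$ is trivial for $x\ge1$. Combine it with (15) and integrate over $\max\{2C_2\rho,1/n\}<y\le8$ to obtain
$$\lambda(|g-y_0|)\le C\rho+C\delta^\zeta\ln^2n .$$
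Choosing $\pi'(s)$ to maximize $|g(s,a)-y_0|$ and using $\operatorname{sp}(e-g)=\rho$ bounds the third quantity in the theorem. The first is then bounded by (2).

*The average reward.* Apply (7) with $B=Z$. Since $|v_g(s)-y_0|\le\max_a|g(s,a)-y_0|$,
$$|J_n-J^*|\le\rho+12\sqrt\delta+\mu_n(|g-y_0|)+\vartheta^{-1}\mu'_n(|g-y_0|).$$
Lemma 2(c) gives $\mu_n'(|g-y_0|)\le2\mu_n(|g-y_0|)+C\delta$. By (4), $\mu_n(|g-y_0|)\le\operatorname{sp}_{1/2}(g)$. We may assume $\delta\le1$, and then (14) finishes the proof. ∎

**Proof of Theorem 2(ii).** Fix $j\ge1$ and $0<x\le(1-\beta)/4$. Label distinct points of $S$ by $(i,l)$, where $0\le i\le K$ and $0\le l\le j$. A *restart* moves to $(i,0)$ with $i$ uniform on $\{1,\dots,K\}$, and the process begins with one.

From $(i,l)$ with $l<j$, the process restarts with probability $1-\beta$. Otherwise it moves to $(i,l+1)$ under action $1$ and to $(0,l+1)$ under action $2$. From every other state it restarts. Thus A2 holds.

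Rewards are $\pm1$. For $\omega\in\{-1,1\}^K$, their mean is $\omega_ix$ at $(i,j)$ for $i\ge1$, and zero elsewhere. Then $\operatorname{sp}(Q^*)\le2x/(1-\beta)\le1/2$, so the centered optimal Q-functions form a class satisfying A4. The learning policy takes action $1$ with probability $\vartheta$.

The second coordinate evolves independently of the actions, and it equals $j$ with stationary probability at least $(1-\beta)\beta^j$. For a stationary policy $\pi$, put $y_i=\prod_{l<j}\pi(1|(i,l))$. Comparing with the policy that follows exactly the chains with $\omega_i=1$ gives
$$J^*-J^\pi\ge(1-\beta)\beta^j\,\frac xK\sum_{i=1}^K\big|y_i-\mathbb 1\{\omega_i=1\}\big|.$$

Under the learning policy, $\mathsf P(s_t=(i,j))\le(\beta\vartheta)^j/K$ for $i\ge1$. Flipping $\omega_i$ therefore changes the data law by a divergence of at most $6x^2n(\beta\vartheta)^j/K$. If this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. The expectations of the $i$th summand under the two signs then add to at least $1/2$. Averaging over $\omega$ gives an expected loss of at least $(1-\beta)\beta^jx/4$.

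Two choices meet the divergence condition. One is $x=(1-\beta)/4$ with the least $j\ge1$ such that $(\beta\vartheta)^j\le K/n$, for which $\beta^j\ge\beta(K/n)^{1/\chi}$. The other is $j=1$ with $x=\frac{1-\beta}4\sqrt{K/n}$. The larger of the two resulting bounds proves the claim. ∎

## IV. An Illustrative Example

In the machine replacement example of [1], the optimal value function is additive because the machines evolve independently. We retain only the structure of the Q-function and allow the dynamics to couple all coordinates.

Let $S=[0,1]^d$, let $\nu$ be Lebesgue measure, and fix $\alpha>0$ and $1\le q\le d$. Let $F$ consist of the mean-zero functions
$$f(s)=\sum_{I\subset\{1,\dots,d\},\ |I|=q}f_I(s_I),\qquad\|f_I\|_{C^\alpha}\le1,$$
where $C^\alpha$ is the Hölder space and $\alpha=1$ means Lipschitz. Then A6 holds. The case $q=1$ is the additive model, and $q=d$ is the full Hölder class.

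**Corollary 1** *(i) Under A1–A5, Algorithm 1 satisfies $\operatorname{sp}(Q_n-Q^*)\le n^{-\alpha/(2\alpha+q)+o(1)}$ w.p.1. Moreover, $\gamma(\beta)=\alpha/(2\alpha+q)$ for every $\beta\in(0,1)$.*

*(ii) Let $\beta\ge1-1/d$. Suppose that $n$ state-action pairs are chosen in advance, possibly at random, and one independent reward and next state are observed at each. For every such design, the minimax expected span error over $\mathcal M(\beta)$ is at least $c\,n^{-\alpha/(2\alpha+d)}$, where $c>0$ depends only on $\alpha$ and $d$.*

*Proof:* For (i), Theorem 1 reduces the claim to $D_p=q/\alpha$ for all $p$. A smooth mean-zero bump in $q$ coordinates, of height $\varepsilon$ and width $C\varepsilon^{1/\alpha}$, belongs to $F$. Hence $h_p(\varepsilon)\le C\varepsilon^{q/\alpha}$.

For the reverse bound, let $f\in F$ have $\|f\|_\infty=\varepsilon$, and let $E_i$ integrate out coordinate $i$. Then $f=\sum_{|I|\le q}f^I$, where
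$$f^I=\prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\,f .$$
Each $f^I$ depends on at most $q$ coordinates and satisfies $\|f^I\|_{C^\alpha}\le C$ and $\|f^I\|_{L^p}\le2^q\|f\|_{L^p}$.

Some $f^I$ has supremum norm $\varepsilon'\ge c\varepsilon$. It satisfies $|f^I|\ge\varepsilon'/2$ on a cube of side $c\varepsilon^{1/\alpha}$ in its own coordinates. For $\alpha\le1$, this is the Hölder condition. For $\alpha>1$, it follows from the interpolation inequality $\|\nabla\phi\|_\infty\le C\|\phi\|_\infty^{1-1/\alpha}\|\phi\|_{C^\alpha}^{1/\alpha}$. Thus $h_p(\varepsilon)\ge c_p\varepsilon^{q/\alpha}$.

For (ii), divide $S$ into cubes of side $h=1/\lceil n^{1/(2\alpha+d)}\rceil$. The interior of some cube, with lower corner $x$, contains at most $nh^d$ design states in expectation. Let $\phi$ be smooth and supported in $(0,1)$, with integral $0$, maximum $1$ and minimum $-1$. Put
$$f(s)=\frac\varepsilon d\sum_{i=1}^d\phi\Big(\frac{s_i-x_i}h\Big),\qquad\varepsilon=c_0h^\alpha,$$
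with $c_0\le1/8$ small enough that $f\in F$.

Outside the open cube at least one term vanishes, so $|f|\le(1-1/d)\varepsilon\le\beta\varepsilon$ there. Apply Lemma 6 with $x_0=0$, for which $Y=|f|/\varepsilon$. The total divergence is at most $4\varepsilon^2nh^d\le4c_0^2\le1/2$, so the minimax error is at least $\varepsilon/8$. ∎

The exponent in (i) is that of nonparametric regression with the same interaction structure [20]. For an additive Lipschitz Q-function of four variables and $\beta\ge3/4$, accuracy $\varepsilon$ is reached after $\varepsilon^{-3-o(1)}$ steps of one trajectory. Any design fixed in advance needs at least a constant times $\varepsilon^{-6}$ simulator calls.

The construction in (ii) shows where the difference comes from. The dynamics carry all evidence about $f$ into one small cube, which a fixed design seldom samples. A trajectory is carried there by the same dynamics.

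## V. Conclusion

Under the ergodicity and exploration conditions of [1], a single trajectory allows the optimal Q-function to be learned without Bellman completeness. For convex, symmetric, uniformly Hölder classes with $D<\infty$, and under coverage, the best uniform rate exponent valid for all $\beta<1$ is exactly $1/(2+D)$. For low-order interaction models this is the regression exponent, which fixed designs cannot attain when $q<d$ and $\beta\ge1-1/d$. For finite classes without coverage, the worst-case exponent of the policy loss under a prescribed learning policy is $1/\max\{2,\chi\}$.

Three questions remain open. Solving (3) is in general a nonconvex problem with a very large number of constraints, and we do not know an efficient method with the same guarantees. We do not know whether the factor $n^{o(1)}$ in Theorem 1 can be made logarithmic. Finally, when $D_2<D$, our bounds do not determine $\gamma(\beta)$ at a fixed $\beta$.
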